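# A Short Proof of Uniform Covariance Convergence for Multi-level Log-Gaussian Cox Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Xu et al. (2020) obtained uniform convergence rates for kernel estimators of the account, day and residual covariance functions of a multi-level log-Gaussian Cox process. We give a short proof of their theorem. It rests on one variance bound and on the cancellation of a random factor whose limit is never computed. We keep their model, in which the latent effects are jointly Gaussian and the days are weakly dependent, together with their moment, intensity and kernel conditions. Their additional condition on sample paths is not needed. With $n$ accounts, $m$ days and a bandwidth $h$ in their range, the same argument improves the residual-level rate from $(n^{-1/2}+m^{-1/2})h^{-2}$ to $(n+m)^{-1/2}h^{-2}$.

**Keywords:** Covariance Estimation, Kernel Smoothing, Log-Gaussian Cox Process, Multi-level Analysis, Uniform Convergence

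## 1. Introduction

Trading and social media platforms record the event times of many accounts over many days. Such data form an array of point patterns in which each row shares the habits of an account and each column shares the conditions of a day. Xu et al. (2020) model the log-intensity of each cell by an account effect, a day effect and a residual. They estimate the three covariance functions by logarithms of ratios of four kernel-smoothed pair counts. Their main result, Theorem 1, gives uniform convergence rates for these estimators and underlies their results on eigenfunctions and principal component scores.

Two features make this theorem delicate. The pair counts are dependent through shared accounts, shared days and correlation between days. Moreover, the day-level rate involves only the number of days, however slowly the number of accounts grows, and the reverse holds at the account level. Bounding the errors of a numerator and a denominator separately therefore does not give the stated rates.

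Our proof conditions on the account effects and makes three simplifications.

1. One variance bound covers all four pair counts. It asks only whether two terms share a day, so coincidences among accounts or event times are never enumerated.
2. We do not prove that the pair counts are consistent. Each carries a random factor that cancels in the ratios, and it suffices to keep this factor away from zero and infinity. This requires no law of large numbers for the factor and no extra assumption on sample paths.
3. One expansion gives the day and residual levels together. The account level follows by transposing the array.

Apart from elementary inequalities and the Poisson and Gaussian moment formulas, we use only Fourier inversion and Kolmogorov's continuity theorem.

### 1.1 Literature review

The closest work is Xu et al. (2020). According to that article, its supplement proves consistency of the four pair-count estimators and adapts the techniques of Yao et al. (2005), under an assumed Lipschitz bound for two random averages of the latent processes. We have not seen the supplement, so our comparison rests on this description and on the published conditions. We know of no other proof of the theorem.

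Several ingredients below are borrowed. Bounding a supremum through the Fourier transform of the kernel goes back to Parzen (1962). This device is used by Yao et al. (2005) and is built into the kernel condition of Xu et al. (2020). Separating overlapping from disjoint index sets is the classical variance calculation for $U$-statistics (Hoeffding, 1948), and the product moments of log-Gaussian Cox processes are given by Møller et al. (1998). One of our two random factors is, up to normalization, the average appearing in condition C5 of Xu et al. (2020). We therefore claim no novelty for conditioning on one level or for isolating that factor.

Among later papers, Yin et al. (2021) extend the model to mixtures for clustering. Xu et al. (2022) and Zhang et al. (2026) prove uniform rates for related Cox process estimators from independent replicates. Empirical process theory is available for exchangeable arrays (Davezies et al., 2021; Chiang, 2025), but the days considered here need not be exchangeable or even stationary.

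### 1.2 Organization of the paper

Section 2 recalls the model and the estimators. Section 3 states our theorem and deduces that of Xu et al. (2020). Appendices A–C contain the complete proof.

## 2. Multi-level Log-Gaussian Cox Processes

### 2.1 Model formulation

Let $N_{ij}\subset[0,T]$ be the event times of account $i$ on day $j$, observed for $i\le n$ and $j\le m$, where $n,m\ge2$. Given the latent processes, the $N_{ij}$ are independent Poisson processes with intensities

$$\lambda_{ij}(t)=\lambda_0(t)\exp[X_i(t)+Y_j(t)+Z_{ij}(t)].\tag{1}$$

Here $\lambda_0$ is deterministic, and $X=(X_i)$, $Y=(Y_j)$ and $Z=(Z_{ij})$ are three independent families. Each family is centered and jointly Gaussian, with bounded variances. The $X_i$ are independent with covariance function $R_X$, and the $Z_{ij}$ are independent with covariance function $R_Z$. The $Y_j$ have a common covariance function $R_Y$ but may be dependent, and we write $\Gamma_{jj'}(s,t)=\operatorname{Cov}[Y_j(s),Y_{j'}(t)]$. This is the model of Sections 2.1 and 2.3 of Xu et al. (2020); see also Remark 1.

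Put $\rho(t)=\mathbb E\lambda_{ij}(t)$ and $\rho_{ij,i'j'}(s,t)=\mathbb E[\lambda_{ij}(s)\lambda_{i'j'}(t)]$. For jointly Gaussian $U$ and $V$,

$$\mathbb Ee^{U+V}=\mathbb Ee^{U}\,\mathbb Ee^{V}\,e^{\operatorname{Cov}(U,V)}.\tag{2}$$

Hence, with $\delta$ the Kronecker symbol,

$$\log\rho_{ij,i'j'}(s,t)=\log\rho(s)+\log\rho(t)+\big(\delta_{ii'}R_X+\Gamma_{jj'}+\delta_{ii'}\delta_{jj'}R_Z\big)(s,t).\tag{3}$$

### 2.2 Covariance estimation

For a kernel $K$ and a bandwidth $h>0$, let $K_h(u)=K(u/h)/h$ and $c(s;h)=\int_0^TK_h(s-u)\,du$. For a finite signed measure $\nu$ on $[0,T]^2$, write $\nu(f)=\int f\,d\nu$ and define

$$S_h\nu(s,t)=\nu(k_{s,t}),\qquad k_{s,t}(u,v)=\frac{K_h(s-u)K_h(t-v)}{c(s;h)c(t;h)}.$$

We apply $S_h$ to a function by regarding the function as a density.

For $p=(i,j,i',j')$, let $N_p$ be the counting measure of the pairs $(u,v)\in N_{ij}\times N_{i'j'}$, with $u=v$ excluded when $(i,j)=(i',j')$. Each of the four estimators of Xu et al. (2020) is the average of $S_hN_p$ over one index set:

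| | $j=j'$ | $j\ne j'$ |
|---|---|---|
| $i=i'$ | $\widehat A_h$ | $\widehat B_h$ |
| $i\ne i'$ | $\widehat C_h$ | $\widehat D_h$ |

The covariance estimators are

$$\widehat R_{X,h}=\log\frac{\widehat B_h}{\widehat D_h},\qquad \widehat R_{Y,h}=\log\frac{\widehat C_h}{\widehat D_h},\qquad \widehat R_{Z,h}=\log\frac{\widehat A_h\widehat D_h}{\widehat B_h\widehat C_h}.\tag{4}$$

They may be given any value where undefined. In the settings considered below, the proof shows that all four averages are everywhere positive with probability tending to one.

## 3. Asymptotic Properties

We use the following conditions, numbered as in Xu et al. (2020). Conditions C1 and C2 are imposed for all $n$ and $m$, with fixed positive constants.

**[C1]** For all indices and all $s,t\in[0,T]$: (a) $\mathbb E[(\#N_{ij})^4]\le C_0$; (b) $c_0\le\rho_{ij,i'j'}(s,t)\le C_0$; (c) $|\partial\rho_{ij,i'j'}(s,t)/\partial s|\le C_0$.

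**[C2]** For all $s,t\in[0,T]$, $\ \sum_{j,j'=1}^m|\Gamma_{jj'}(s,t)|\le K_0m$.

**[C3]** The bandwidths $h_x,h_y,h_z$ tend to zero, and (a) $nh_x^4\to\infty$, $nh_x^6=O(1)$; (b) $mh_y^4\to\infty$, $mh_y^6=O(1)$; (c) $\min(n,m)h_z^4\to\infty$, $(n+m)h_z^6=O(1)$.

**[C4]** The kernel has compact support and integral one, $c(s;h)c(t;h)\ge c_1$ for all $s,t\in[0,T]$ and all bandwidths considered, and $\xi(z)=\int e^{-\mathrm izu}K(u)\,du$ is absolutely integrable.

The kernel may take negative values. As usual under C4, it is identified with its continuous version, so that Fourier inversion holds at every point. We do not assume the sample path condition C5 of Xu et al. (2020).

Write $\|\cdot\|$ for the supremum norm and put $r_k(h)=h+k^{-1/2}h^{-2}$.

**Theorem 1** *Assume the model of Section 2.1 and conditions C1, C2 and C4. Along any deterministic sequence of triples $(n,m,h)$ with $n,m\ge2$:*

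*(a) if $r_m(h)\to0$, then $\|\widehat R_{Y,h}-R_Y\|+\|\widehat R_{Z,h}-R_Z\|=O_p(r_m(h))$;*

*(b) if $r_n(h)\to0$, then $\|\widehat R_{X,h}-R_X\|+\|\widehat R_{Z,h}-R_Z\|=O_p(r_n(h))$.*

We prove Theorem 1 in Appendix C.

Part (a) allows $n$ to stay fixed, and part (b) allows $m$ to stay fixed. The following corollary contains Theorem 1 of Xu et al. (2020), whose third bound is the weaker $O_p(n^{-1/2}h_z^{-2}+m^{-1/2}h_z^{-2})$.

**Corollary 1** *Under the model of Section 2.1 and conditions C1–C4, as $n,m\to\infty$,*

$$\begin{aligned}
\|\widehat R_{X,h_x}-R_X\|&=O_p\big(n^{-1/2}h_x^{-2}\big),\\
\|\widehat R_{Y,h_y}-R_Y\|&=O_p\big(m^{-1/2}h_y^{-2}\big),\\
\|\widehat R_{Z,h_z}-R_Z\|&=O_p\big((n+m)^{-1/2}h_z^{-2}\big).
\end{aligned}$$

**Proof** If $kh^6=O(1)$ and $kh^4\to\infty$, then $r_k(h)=O(k^{-1/2}h^{-2})=o(1)$. Apply part (b) with $h_x$ and part (a) with $h_y$. With $h_z$ both parts apply, and we take the smaller bound. ∎

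**Remark 1** Joint Gaussianity across days is implicit in Xu et al. (2020), and their theorem would fail if the $Y_j$ were only marginally Gaussian. Take $\lambda_0=1$, $X=Z=0$ and $Y_j(t)\equiv\varepsilon_j|V|$, with $V$ standard normal and independent fair signs $\varepsilon_j$. Then $R_Y=1$ and different days are uncorrelated. Given $V$, however, the days are independent, and $\widehat C_h(s,t)$ and $\widehat D_h(s,t)$ have means $\cosh2V$ and $\cosh^2V$ and variances $O(m^{-1}h^{-4})$. So $\widehat R_{Y,h_y}(s,t)$ converges in probability to $\log(1+\tanh^2V)<1$.

## Appendix A: Preliminaries

We write $a\lesssim b$ when $a$ is at most $b$ times a constant that depends only on the model, the kernel and the constants in the conditions. By C4,

$$\int_{[0,T]^2}k_{s,t}=1,\qquad\int_{[0,T]^2}|k_{s,t}|\lesssim1,\qquad|u-s|+|v-t|\lesssim h\ \text{ whenever }k_{s,t}(u,v)\ne0.\tag{5}$$

We also note that

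$$\log\rho,\ R_X,\ R_Y\text{ and }R_Z\text{ are bounded and Lipschitz.}\tag{6}$$

Indeed, by C1 the functions $\ell_{ij,i'j'}=\log\rho_{ij,i'j'}$ are uniformly bounded and uniformly Lipschitz in $s$. By (3) and C2, the average of $\ell_{1j,2j'}$ over $j,j'\le m$ tends to $\log\rho(s)+\log\rho(t)$ as $m\to\infty$. This proves the claim for $\log\rho$. The covariance functions are symmetric, so the remaining claims follow from

$$R_Y=\ell_{11,21}-\log\rho(s)-\log\rho(t),\qquad R_X=\ell_{11,12}-\ell_{11,22},\qquad R_Z=\ell_{11,11}-\ell_{11,21}-R_X.$$

For $p=(i,j,i',j')$, put $\lambda_p(u,v)=\lambda_{ij}(u)\lambda_{i'j'}(v)$. Given all latent processes, $N_p$ has mean density $\lambda_p$. This follows from independence if the two cells differ, and it is the second factorial moment formula for a Poisson process if they coincide (Møller and Waagepetersen, 2003). Given $X$ alone, (2) shows that the mean density of $N_p$ is

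$$\bar\lambda_p(u,v)=\mathbb E[\lambda_p(u,v)\mid X]=x_i(u)\,x_{i'}(v)\exp\big[(\Gamma_{jj'}+\delta_{ii'}\delta_{jj'}R_Z)(u,v)\big],\tag{7}$$

where $x_i(t)=\rho(t)\exp[X_i(t)-R_X(t,t)/2]$. By (6), each moment of the lognormal variables $x_i(t)$ and $1/x_i(t)$ is bounded uniformly in $i$ and $t$.

Neither the two lemmas below nor the proof of Theorem 1(a) uses independence among the $X_i$. This is what will allow us to transpose the array.

## Appendix B: Two Lemmas

**Lemma 1** *Under the assumptions of Theorem 1, each $\widehat G\in\{\widehat A_h,\widehat B_h,\widehat C_h,\widehat D_h\}$ satisfies*

$$\mathbb E\big\|\widehat G-\mathbb E(\widehat G\mid X)\big\|\lesssim m^{-1/2}h^{-2}.$$

**Proof** Let $\nu_p=N_p-\bar\lambda_p\,du\,dv$, and let $\nu$ be the average of $\nu_p$ over the index set of $\widehat G$. Then $\widehat G-\mathbb E(\widehat G\mid X)=S_h\nu$. We first show that, for every measurable complex function $f$ with $|f|\le1$,

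$$\mathbb E|\nu(f)|^2\lesssim1/m.\tag{8}$$

The left side is the average of $e_{pq}=\mathbb E[\nu_p(f)\overline{\nu_q(f)}]$ over $p=(i,j,i',j')$ and $q=(k,l,k',l')$ in the index set. Subtracting a conditional mean does not increase a second moment, so C1(a) gives

$$\mathbb E|\nu_p(f)|^2\le\mathbb E\big[(\#N_{ij})^2(\#N_{i'j'})^2\big]\le C_0.$$

Thus $|e_{pq}|\le C_0$ for all $p$ and $q$.

Suppose now that $p$ and $q$ share no day, that is, $\{j,j'\}\cap\{l,l'\}=\emptyset$. Then they share no cell. Their residual processes are therefore independent, and $N_p$ and $N_q$ are independent given all latent processes. Write $w=(u,v)$, $w'=(u',v')$ and

$$\gamma_{pq}(w,w')=\operatorname{Cov}\big[Y_j(u)+Y_{j'}(v),\,Y_l(u')+Y_{l'}(v')\big].$$

By (2), $\mathbb E[\lambda_p(w)\lambda_q(w')\mid X]=\bar\lambda_p(w)\bar\lambda_q(w')e^{\gamma_{pq}(w,w')}$, and hence

$$e_{pq}=\iint f(w)\overline{f(w')}\;\mathbb E\big[\bar\lambda_p(w)\bar\lambda_q(w')\big]\,\big(e^{\gamma_{pq}(w,w')}-1\big)\,dw\,dw'.$$

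The expectation inside is bounded, by (7) and Hölder's inequality. Also $|e^{\gamma_{pq}}-1|\lesssim|\gamma_{pq}|$, because $|\gamma_{pq}|\le4\|R_Y\|$. Combining the two cases gives

$$|e_{pq}|\lesssim\mathbf 1\{p\text{ and }q\text{ share a day}\}+\iint|\gamma_{pq}|\,dw\,dw'.$$

Draw $p$ and $q$ independently and uniformly from the index set. For any of the four index sets, each of $(j,l)$, $(j,l')$, $(j',l)$ and $(j',l')$ is uniform on $\{1,\dots,m\}^2$. The indicator therefore has mean at most $4/m$, and by C2 the integral has mean at most $4T^4K_0/m$. This proves (8).

Finally, insert $K(y)=(2\pi)^{-1}\int e^{\mathrm iyz}\xi(z)\,dz$ into $k_{s,t}$. With $f_{a,b}(u,v)=e^{-\mathrm i(au+bv)/h}$, this gives

$$\|S_h\nu\|\le\frac1{4\pi^2c_1h^2}\iint|\xi(a)\xi(b)|\,|\nu(f_{a,b})|\,da\,db.$$

Take expectations, and use (8) and the integrability of $\xi$. ∎

The second lemma uses the following case of Kolmogorov's continuity theorem (Revuz and Yor, 1999, Chapter I, Theorem 2.1). If a real process $U$ on $[0,T]$ satisfies $\mathbb E|U(s)-U(t)|^4\lesssim|s-t|^2$, then it has a continuous modification for which

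$$[U]=\sup_{s\ne t}\frac{|U(s)-U(t)|}{|s-t|^{1/5}}$$

has a finite fourth moment. If $\mathbb EU(0)^4<\infty$, the same holds for $\|U\|\le|U(0)|+T^{1/5}[U]$. Passing to continuous modifications almost surely leaves the intensity measures unchanged, so we may do so freely.

**Lemma 2** *Under the assumptions of Theorem 1, let $W(u,v)$ be the average of $x_i(u)x_{i'}(v)$ over a nonempty deterministic set of pairs $(i,i')$, which may vary with $n$. As $h\to0$, the function $S_hW$ is everywhere positive with probability tending to one, and $\|W\|$ and $\|1/S_hW\|$ are $O_p(1)$.*

**Proof** By (6), the Gaussian process $\log x_i$ has Lipschitz mean and covariance, so $\mathbb E|\log x_i(s)-\log x_i(t)|^8\lesssim|s-t|^4$. The bound $|e^a-e^b|\le(e^a+e^b)|a-b|$ and the Cauchy–Schwarz inequality show that Kolmogorov's theorem applies to $x_i$ and to $1/x_i$. Hence the identically distributed variables

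$$H_i=\|x_i\|+[x_i]+\|1/x_i\|$$

are square integrable. Let $L$ be the average of $H_iH_{i'}$ over the given pairs. Then $\mathbb EL\le\mathbb EH_1^2$, so $L=O_p(1)$. Moreover,

$$1/L\le W\le L,\qquad|W(u,v)-W(s,t)|\le L\,(|u-s|+|v-t|)^{1/5},$$

where the lower bound uses the convexity of $y\mapsto1/y$. By (5), $\|S_hW-W\|\lesssim Lh^{1/5}$. Since $L^2h^{1/5}\to0$ in probability, we have $S_hW\ge1/(2L)$ everywhere with probability tending to one. ∎

## Appendix C: Proof of Theorem 1

**Part (a).** Write $r=r_m(h)$. Since $r\to0$, we may assume $h\le1$, and then $1/m\le r$. Let $W_=$ and $W_{\ne}$ be the averages of $x_i(u)x_{i'}(v)$ over $i=i'$ and over $i\ne i'$, respectively. Let $g_m$ be the average of $e^{\Gamma_{jj'}}$ over $j\ne j'$. The $\Gamma_{jj'}$ are uniformly bounded, so C2 gives $\|g_m-1\|\lesssim1/m$.

Averaging (7) shows that $\mathbb E(\widehat G\mid X)=S_h(Wg)$, with $W$ and $g$ as in the following table. The last column defines a function $R$.

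| $\widehat G$ | $W$ | $g$ | $R$ |
|---|---|---|---|
| $\widehat A_h$ | $W_=$ | $e^{R_Y+R_Z}$ | $R_Y+R_Z$ |
| $\widehat B_h$ | $W_=$ | $g_m$ | $0$ |
| $\widehat C_h$ | $W_{\ne}$ | $e^{R_Y}$ | $R_Y$ |
| $\widehat D_h$ | $W_{\ne}$ | $g_m$ | $0$ |

In every row, (5) and (6) give $|g(u,v)-e^{R(s,t)}|\lesssim h+1/m\lesssim r$ whenever $k_{s,t}(u,v)\ne0$. Therefore

$$\|S_h(Wg)-e^RS_hW\|\lesssim r\,\|W\|.$$

Add the error bounded in Lemma 1, and divide by $e^RS_hW$ using Lemma 2. This yields

$$\Big\|\frac{\widehat G}{e^RS_hW}-1\Big\|=O_p(r).$$

Since $r\to0$, the estimator $\widehat G$ is everywhere positive with probability tending to one, and uniformly on $[0,T]^2$,

$$\log\widehat G=\log S_hW+R+O_p(r).$$

The term $\log S_hW$ is the same in the first two rows of the table, and the same in the last two. Subtracting gives

$$\log\frac{\widehat C_h}{\widehat D_h}=R_Y+O_p(r),\qquad\log\frac{\widehat A_h}{\widehat B_h}=R_Y+R_Z+O_p(r)$$

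uniformly. By (4), this proves (a).

**Part (b).** Transpose the array, so that $(X,n)$ and $(Y,m)$ exchange roles. This swaps $\widehat B_h$ with $\widehat C_h$ and fixes $\widehat A_h$ and $\widehat D_h$. It therefore swaps $\widehat R_{X,h}$ with $\widehat R_{Y,h}$ and fixes $\widehat R_{Z,h}$. Conditions C1(a) and C4 and property (6) are unaffected. The $X_i$ are jointly Gaussian and satisfy the analogue of C2, because

$$\sum_{i,i'=1}^n\big|\operatorname{Cov}[X_i(s),X_{i'}(t)]\big|\le n\|R_X\|.$$

The proof of (a) did not require independence within the family on which we conditioned. It thus applies to the transposed array and proves (b). ∎
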